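# Entrywise Minimax Rates for Consensus Graph Learning with Unknown Degrees: When $m$ Views Count as $\sqrt m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling $m$ networks is usually expected to divide the squared error of their consensus by $m$. We determine when this happens if each network rescales the nodes by its own unknown degrees. We study the multi-view low-rank block model $W_s=H_sCH_s+\sigma E_s$ on $n$ nodes. The consensus $C$ is a well-conditioned correlation matrix of fixed rank $r\ge2$, the degrees lie in a fixed positive interval, the noise is Gaussian with known level, and there is no sparse bias. We find the minimax entrywise squared error for every $m$ and $\sigma$, up to a factor $\log n$ and the constant in one exponent. If $n^2/\sigma^2$ exceeds a large multiple of $\log(2m)$, the error has order $\min\{1,\sigma^2\log n/(nm)\}$, as if the degrees were known. If $n^2/\sigma^2=o(\log m)$, it is $\min\{1,\sigma^2/(n\sqrt m)\}$ up to factors $\log n$ and $m^{o(1)}$. For fixed $n$ and $\sigma$ it is $m^{-1/2}\exp\{-\Theta(\log m/\log\log m)\}$. In that limit, near a consensus in the interior of the model, an edge weight admits the rate $1/m$ exactly when its endpoints are joined by a path. The lower bounds remain valid when sparse biases are allowed. The estimator is not claimed to be computationally efficient.

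**Key words:** multi-view, consensus network, degree heterogeneity, incidental parameters, minimax rate

## 1 Introduction

Networks on a common set of nodes are often collected by many institutions at once. Hospitals, for example, each record associations among the same clinical concepts, but they use these concepts with different frequencies. A consensus graph describes the associations after the frequencies have been removed. Every new source brings information about the consensus, and it also brings one new unknown parameter per node. The value of pooling depends on the balance between the two.

Cai, Xia, Zhang and Zhou (2022) formalized this setting in the multi-view sparse low-rank block model (msLBM). Its $s$th view is $H_sCH_s$ plus a sparse bias and noise, where $C$ is a shared rank-$r$ correlation matrix and $H_s$ is an unknown diagonal matrix of degrees. They proved an error bound whose leading term decreases as $1/m$. Their analysis requires $m=O(r)$ and, for degrees of order one, a bounded noise level $\sigma$. They suggest that larger $m$ calls for further structure on the $H_s$. This leaves open how much $m$ views are worth when no such structure is available.

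We answer this question in entrywise loss, which is the loss that matters when individual edges are ranked or thresholded. We assume fixed rank, a well-conditioned consensus, bounded degrees, Gaussian noise of known level, and no sparse bias. The answer depends on how $n^2/\sigma^2$, the total signal-to-noise ratio of one view, compares with $\log m$.

- If $n^2/\sigma^2$ is at least a large multiple of $\log(2m)$, the $mn$ unknown degrees cost only a constant factor. This covers views far weaker than $\sigma^2\asymp n$, where the spectral norm of the noise overtakes that of the signal.
- If $n^2/\sigma^2=o(\log m)$, then $m$ views with unknown degrees are worth $m^{1/2+o(1)}$ views with known degrees, up to a factor $\log n$. No estimator does better.

Both statements follow from one formula that holds for all $m$ and $\sigma$. The change between them is abrupt. With $\sigma^2=n^a$, the number of views needed for entrywise consistency is, up to logarithms, $n^{a-1}$ for $1<a<2$ and $n^{2a-2}$ for $a>2$.

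The slow rate comes from weak links. Suppose two sets of concepts have degrees $h$ and $h'$ and are joined only by a link of small weight $\eta$. A view then measures $h^2$, $h'^2$ and $\eta hh'$. In a strong view one can take square roots and solve for $\eta$. From weak views one can essentially learn only averages of polynomials in these three quantities. Polynomial identities cannot distinguish $h$ from $-h$, so they determine $\eta^2$ and not $\eta$. An error $m^{-1/2}$ in $\eta^2$ becomes an error $m^{-1/4}$ in $\eta$.

Many authors have studied the gain from pooling network layers (e.g., Arroyo et al., 2021; Lei and Lin, 2023). Layer-specific degrees are treated by Agterberg, Lubberts and Arroyo (2022) and Park and Arroyo (2026), whose target is community membership. He et al. (2023) obtain nearly optimal rates for shared latent vectors in a Poisson model with node-by-time nuisance parameters. Yang and Ma (2025) and Li and Lyu (2025) study errors of particular shared-subspace estimators that need not vanish as $m$ grows. Our results differ in that they concern edge weights, cover every noise level, and show a change of exponent in $m$ for all estimators.

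The problem is one of incidental parameters in the sense of Neyman and Scott (1948). Its closest classical relative is nonlinear regression with errors in variables, where attainable rates depend on the smoothness of the regression function (Taupin, 2001; Butucea and Taupin, 2008). Sample sizes growing as $\sigma^4$ also occur in high-noise Procrustes problems (Pumir, Singer and Boumal, 2021). We use several known ideas: tetrad identities (see Drton, Sturmfels and Sullivant, 2007), the Procrustes fixed-point equation (Gower, 1975; Álvarez-Esteban et al., 2016), bias removal by imaginary noise (Stefanski, 1989), and lower bounds by moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2020).

Section 2 specifies the model, Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

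## 2 Multi-view Low-rank Block Model

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. Averages over views are $\operatorname{av}_s=m^{-1}\sum_s$. Averages over nodes are always normalized by $n$, so that $\operatorname{av}_i=n^{-1}\sum_i$ and $\operatorname{av}_{j\in J}=n^{-1}\sum_{j\in J}$.

For arrays $X,Y$ indexed by one or more nodes, put
$$|X|_p=(\operatorname{av}|X_{ij\cdots}|^p)^{1/p},\qquad \langle X,Y\rangle=\operatorname{av}X_{ij\cdots}Y_{ij\cdots},\qquad X(a,b,\dots)=\operatorname{av}X_{ij\cdots}a_ib_j\cdots .$$
Let $|X|_{\rm op}$ be the supremum of $X(a,b,\dots)$ over $|a|_2=|b|_2=\dots=1$. For $n\times r$ matrices $V,Y$, with rows $v_i,y_i$, put $|V|_2^2=\operatorname{av}_i\|v_i\|^2$ and $W(V,Y)=n^{-2}V^\top WY$. Let $\delta_i$ be $n$ times the $i$th basis vector, so that $|\delta_i|_2=\sqrt n$ and $W(\delta_i,b)=\operatorname{av}_jW_{ij}b_j$.

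The letters $c$ and $M$ denote small and large positive constants that may change from line to line. They, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the numbers $r,\kappa,\gamma$ below unless stated otherwise.

### 2.2 Model and Minimax Error

We observe
$$W_s=L_s+\sigma E_s,\qquad L_s=H_sCH_s,\qquad H_s=\operatorname{diag}(h_{s1},\dots,h_{sn}),\qquad s\in[m].\tag{1}$$
Fix an integer $r\ge2$ and numbers $\kappa>1$ and $0<\gamma\le1/(4r)$, and let $n\ge1/\gamma$. Let $\mathcal U$ be the set of $n\times r$ matrices $U$ with unit rows and $U^\top U/n\succeq\gamma I$.

**Assumption 1.** $C=UU^\top$ for some $U\in\mathcal U$, and $h_{si}\in[1,\kappa]$ for all $s$ and $i$.

**Assumption 2.** The $E_s$ are independent symmetric matrices with independent entries on and above the diagonal. These are $N(0,1)$ off the diagonal and $N(0,2)$ on it. The level $\sigma>0$ is known.

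**Remark 1.** Model (1) is the msLBM with zero sparse bias. Assumption 1 is its conditioning assumption, with the views put on a common scale. It contains the well-conditioned block matrices $C=Z\Omega Z^\top$ with any number of groups, where $Z$ is the membership matrix. Allowing sparse biases enlarges the model, so our lower bounds apply to it as well.

Let $\mathcal R(n,m,\sigma)$ be the infimum of all $x$ for which some estimator, possibly randomized, satisfies
$$\mathbb P(\|\hat C-C\|_\infty^2>x)\le 1/4$$
for all parameters allowed by Assumption 1. We describe $\mathcal R$ through
$$\nu=\frac{\sigma^2}{n^2},\qquad \psi_1=\min\Big\{1,\frac{\sigma^2}{nm}\Big\},\qquad \psi_2=\min\Big\{1,\frac{\sigma^2}{n\sqrt m}\Big\},$$
$$\ell=\log\frac{\psi_2}{\psi_1},\qquad \Gamma=\frac1\nu+\frac{\ell}{\log(e+\nu\ell)} .$$
Here $0\le\ell\le\frac12\log m$, with equality on the right when $\sigma^2\le n\sqrt m$.

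## 3 Consensus Graph Learning from Many Views

The estimator has three components. A pilot fit is accurate on average, a row-wise refinement makes it accurate in every entry, and an alignment step supplies information about the degrees. Their tolerances use
$$\varepsilon=\sqrt{n\nu(1+\nu)/m},\qquad \varepsilon_1=\varepsilon\sqrt{\log n},\qquad \zeta=\varepsilon\sqrt{n\log n}.$$

We first split each view into independent copies. Draw 25 artificial noise matrices $E^{(t)}$ as in Assumption 2, with average $\bar E$. The matrices $W_s+5\sigma(E^{(t)}-\bar E)$ are independent, and each follows (1) with noise level $5\sigma$. From now on $W_s$ and $W_s'$ denote such copies, and every statistic in every step uses fresh ones. Whenever a system of constraints below has no solution, the output is arbitrary.

### 3.1 Moments and Degree Proxies

Put $G_{ij}=\operatorname{av}_sh_{si}h_{sj}$ and $g_{ijkl}=\operatorname{av}_sh_{si}h_{sj}h_{sk}h_{sl}$. The statistics
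$$\bar W=\operatorname{av}_sW_s,\qquad \hat T_{ijkl}=\operatorname{av}_s(W_s)_{ij}(W'_s)_{kl}$$
have means $G\circ C$ and $T_{ijkl}=g_{ijkl}C_{ij}C_{kl}$.

Say that a random variable has *size* $\Lambda$ if it is centered and its $L^p$ norm is at most $M\Lambda(\sqrt{\nu p}+\nu p)$ for all $p\ge1$. A random array $X$ is *$\Lambda$-noise* if, for all fixed arguments with $|a|_2=|b|_2=\dots=1$, the value $X(a,b,\dots)$ is an average of $m$ independent variables of size $\Lambda$.

For $\beta\le M$ and $\Lambda\ge1$, a *$(\beta,\Lambda)$-proxy* is a matrix statistic $\hat G$ such that $\|\mathbb E\hat G-G\|_\infty\le\beta$ and $\hat G-\mathbb E\hat G$ is $\Lambda$-noise, conditionally on earlier steps. The all-ones matrix is a $(\kappa^2,1)$-proxy, which we call the trivial proxy.

### 3.2 Pilot Fit

Given a $(\beta,\Lambda)$-proxy, choose $V\in\mathcal U$, degrees $h'_{si}\in[1,\kappa]$ and a matrix $\tilde G$ such that
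$$|\bar W-G'\circ C'|_{\rm op}+|\hat T-T'|_{\rm op}\le M\varepsilon,\qquad |\hat G-\tilde G|_{\rm op}\le M\Lambda\varepsilon,\qquad \|\tilde G-G'\|_\infty\le\beta .\tag{2}$$
Here $C'=VV^\top$, and $G',T'$ are computed from $(C',h')$. The output is $V$. Put $\xi^2=M(\beta\varepsilon+\Lambda^2\varepsilon^2)$, which Lemma A.2 shows to be a bound on its mean squared error.

### 3.3 Row-wise Refinement

Partition the unit sphere of $\mathbb R^r$ into a bounded number of cells of diameter at most one. Let $\mathcal J$ consist of all sets $\{j:v_j\in S\}$, where $S$ is the intersection of a cell with two closed half-spaces. By Sauer's lemma, $\mathcal J$ has at most $n^M$ members.

Take a fresh $(\beta,\Lambda)$-proxy. For each node $i$, choose a unit vector $x\in\mathbb R^r$ and vectors $g'\in[1,\kappa^2]^n$ and $\tilde g\in\mathbb R^n$ with $\|\tilde g-g'\|_\infty\le\beta$. Writing $x_j=x^\top v_j$, we require for all $J\in\mathcal J$ that
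$$\big|\operatorname{av}_{j\in J}(\bar W_{ij}-g'_jx_j)\big|\le M(\xi+\varepsilon_1),\qquad \big\|\operatorname{av}_{j\in J}(\hat G_{ij}-\tilde g_j)v_j\big\|\le M\Lambda\varepsilon_1,\tag{3}$$
$$\big|\operatorname{av}_{j,l\in J}(\hat T_{ijil}\,v_j^\top v_l-\hat T_{iijl}\,x_jx_l)\big|\le M\big(\zeta+\xi^2+\xi\operatorname{av}_{j\in J}|x_j|\big).\tag{4}$$
Set $\hat u_i=x$ and $\hat C=\hat U\hat U^\top$.

### 3.4 Aligning the Views

If $V$ is close to $U$, then $L_s(V,V)^{-1/2}L_s(V,\delta_i)$ equals $h_{si}u_i$ up to a small rotation. Substituting noisy data into the inverse square root would create a bias that does not average out over views. We reduce this bias with imaginary noise.

Let $\mathcal A$ be the set of symmetric $r\times r$ matrices with spectrum in $[\gamma^2/4,\kappa^2]$. For $V\in\mathcal U$ put $N=5\sigma(E+\mathrm iE')(V,V)$, where $E,E'$ are independent noise matrices. A *$(b,\Lambda)$-corrector* is a map $f$ from complex symmetric to real $r\times r$ matrices with two properties. First, $f$ and its first two derivatives are bounded by $\Lambda$. Second,
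$$\|\mathbb Ef(A+N)-A^{-1/2}\|\le b\qquad\text{for all }A\in\mathcal A,\ V\in\mathcal U.$$
Lemma A.4 constructs correctors, all with $b\lesssim1\le\Lambda$. With artificial noise $E'_s$, define
$$\hat z_{si}(V)=f\big(W_s(V,V)+5\mathrm i\sigma E'_s(V,V)\big)\,W'_s(V,\delta_i),\qquad \hat F_i(V)=\operatorname{av}_s\hat z_{si}(V).$$
Let $\hat F(V)$ have rows $\hat F_i(V)$, and let $c_0$ be a small constant. The alignment proceeds as follows.

1. Compute the pilot $V_0$ with the trivial proxy.
2. Minimize $|\hat F(V)-\operatorname{diag}(\lambda)V|_2$ over $\lambda\in[1,\kappa]^n$ and $V\in\mathcal U$ with $|V-V_0|_2\le c_0/2$.
3. At the minimizer $V$, compute $\tilde u_i=\hat F_i(V)/\|\hat F_i(V)\|$ from fresh copies.
4. Compute two fresh, independent versions $\hat h_{si},\hat h'_{si}$ of $\tilde u_i^\top\hat z_{si}(V)$, and put $\hat G_{ij}=\operatorname{av}_s\hat h_{si}\hat h'_{sj}$.

### 3.5 Tuning Parameters

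The final estimator is one of the following:

- **(E1)** Sections 3.2 and 3.3 with the trivial proxy;
- **(E2)** the matrix $\tilde U\tilde U^\top$ from Step 3;
- **(E3)** Sections 3.2 and 3.3 with proxies from Step 4.

The choice among them, and the choice of corrector, depend only on $(n,m,\sigma,r,\kappa,\gamma)$. They are specified in Appendix A.5.

## 4 Theory

### 4.1 Minimax Bounds for the Consensus Matrix

**Theorem 1.** Under Assumptions 1 and 2, for every $m\ge1$ and $\sigma>0$, the estimator of Section 3 satisfies, with probability at least $1-1/n$,
$$\|\hat C-C\|_\infty^2\le M\log n\,\big(\psi_1+e^{-c\Gamma}\psi_2\big).$$

**Theorem 2.** Let Assumption 2 hold. For every $m\ge1$, $\sigma>0$ and estimator $\hat C$, there are parameters satisfying Assumption 1 under which, with probability at least $1/3$,
$$\|\hat C-C\|_\infty^2\ge c\Big(\min\Big\{1,\frac{\sigma^2\log n}{nm}\Big\}+e^{-M\Gamma}\psi_2\Big).$$
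The first term remains a lower bound when the degrees are known.

The first term is the minimax error for known degrees. To attain it, divide out the degrees, add noise to equalize the variances, average the views, and apply Theorem 1 to the resulting single view. The second term is therefore the cost of heterogeneity.

**Corollary 1.** Under Assumptions 1 and 2 the following hold.

(i) If $n^2/\sigma^2\ge M\log(2m)$, then $\mathcal R\asymp\min\{1,\sigma^2\log n/(nm)\}$.

(ii) If $m\to\infty$ and $n^2/\sigma^2=o(\log m)$, then
$$m^{-o(1)}\min\Big\{1,\frac{\sigma^2}{n\sqrt m}\Big\}\le\mathcal R\le M\log n\cdot\min\Big\{1,\frac{\sigma^2}{n\sqrt m}\Big\}.$$

(iii) For fixed $n$ and $\sigma$, $\ \mathcal R=m^{-1/2}\exp\{-\Theta(\log m/\log\log m)\}$ as $m\to\infty$.

(iv) Let $\s igma^2=n^a$ with $a$ fixed and $n\to\infty$. If $1<a<2$, then $\mathcal R\to0$ exactly when $m\gg n^{a-1}\log n$. If $a>2$, then $m\gg n^{2a-2}$ is necessary and $m\gg n^{2a-2}\log^2n$ is sufficient.

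By (i), the rate $1/m$ needs no structure on the degrees for up to exponentially many views. By (iii), it eventually fails at every noise level. This happens even though a single noiseless view determines $C$ by a smooth formula.

### 4.2 Group-level Weights

The slow rate is not caused by unknown memberships or by very small groups.

**Corollary 2.** Suppose that $C=Z\Omega Z^\top$ for a known membership matrix $Z$ with $K\ge1/\gamma$ groups of equal size. Under Assumptions 1 and 2, the minimax entrywise squared error for $\Omega$ equals $\mathcal R(K,m,\sigma K/n)$.

The reduced problem has the same value of $\nu$, so the transition again occurs at $n^2/\sigma^2\asymp\log m$. For fixed $K$, Theorems 1 and 2 therefore also describe the error for $\Omega$ in Frobenius norm.

### 4.3 Which Edge Weights Are Slow

The graph of a consensus $C^0$ joins two nodes when the corresponding entry is nonzero.

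**Theorem 3.** Fix $n$, $\sigma$, two distinct nodes $i,j$, and a rank-$r$ correlation matrix $C^0$ whose nonzero eigenvalues are at least $2\gamma n$. Fix $\delta>0$ smaller than half the smallest nonzero absolute entry of $C^0$. Let $\mathcal R_{ij}$ be defined like $\mathcal R$, but for the loss $(\hat C_{ij}-C_{ij})^2$ and with the added restriction $\|C-C^0\|_\infty\le\delta$. Under Assumptions 1 and 2, as $m\to\infty$:

(i) if $i$ and $j$ are joined by a path in the graph of $C^0$, then $\mathcal R_{ij}=O(1/m)$;

(ii) otherwise, $\mathcal R_{ij}=m^{-1/2}\exp\{-\Theta(\log m/\log\log m)\}$.

The constants may depend on all the fixed quantities.

Thus a small weight is not slow merely because it is small. The slow weights are those that join parts of the graph that are otherwise separate.

## 5 Discussion

For Gaussian views of a well-conditioned consensus of fixed rank, unknown bounded degrees are free when $n^2/\sigma^2$ is large compared with $\log m$. They halve the exponent of $m$ when it is small. The second regime needs very weak or very many views, and it does not describe a study with a few large health systems.

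Several questions remain open. The upper bound does not cover sparse biases, and we have not tracked its dependence on $r$. It uses the diagonal entries of the views and nonconvex searches for which we give no efficient algorithm. The two bounds differ by a factor $\log n$ in the slow term and by the constant multiplying $\Gamma$. In particular, they do not fix the exponent of $m$ inside the window $n^2/\sigma^2\asymp\log m$.

Finally, Lemma A.2 shows that $C$ can be estimated consistently in average squared loss once $m\gg\sigma^2/n+\sigma^4/n^3$. For $\sigma^2=n^a$ with $a>2$, this is $n$ times fewer views than entrywise consistency requires. We have not determined the sharp dependence on $n$ for that loss.

## Appendix A: Proof of Theorem 1

In A.1–A.4 we assume that $\varepsilon$ is below a small constant. Each step is analyzed conditionally on the earlier steps and on their success. "With high probability" means with probability at least $1-Mn^{-10}$, where here $M$ only counts the events involved. Fewer than 100 events are used in all and $n\ge8$, so the total failure probability is below $1/n$. Since $U$ is defined only up to an orthogonal matrix, we may rotate it between steps.

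### A.1 Concentration

**Lemma A.1.** For $t\ge1$, an average of $m$ independent variables of size $\Lambda$ is $O(\Lambda\varepsilon(\sqrt{t/n}+t/n))$ with probability at least $1-4e^{-t}$. Consequently, if an array $X$ of order at most four is $\Lambda$-noise, then with high probability
$$|X|_{\rm op}\lesssim\Lambda\varepsilon,\qquad |X(a,b,\dots)|\lesssim\Lambda\varepsilon\sqrt{\frac{\log n}n}\,|a|_2|b|_2\cdots,$$
where the second bound holds simultaneously for any $n^M$ prescribed tuples of arguments. Both $\bar W-G\circ C$ and $\hat T-T$ are $1$-noise.

*Proof.* Take $\Lambda=1$. A variable $Y$ of size one satisfies $\mathbb P(|Y|>y)\le M\exp\{-c\min(y^2,y)/\nu\}$. Hence $Y1_{|Y|\le1}$ has sub-Gaussian norm $O(\sqrt\nu)$, and $Y1_{|Y|>1}$ has sub-exponential norm $O(\nu)$. After centering the two parts, the Hoeffding and Bernstein inequalities give the bound $O(\sqrt{\nu(1+\nu)t/m}+\nu t/m)$. This proves the first claim, since $n\nu/m\le\varepsilon^2\le\varepsilon$.

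For the operator norm, take a $1/8$-net in each argument and $t\asymp n$. For prescribed arguments, take $t\asymp\log n$. Finally, for unit arguments, $W_s(a,b)$ is Gaussian with mean at most $\kappa^2$ in absolute value and variance $O(\nu)$. Such a variable, or a product of two independent ones, has size one after centering. ∎

### A.2 The Pilot

**Lemma A.2.** With high probability, (2) is feasible and every solution satisfies
$$|C'-C|_2^2+\min_O|V-UO|_2^2\lesssim\beta\varepsilon+\Lambda^2\varepsilon^2,$$
where $O$ ranges over orthogonal matrices.

*Proof.* By Lemma A.1, the true parameters with $\tilde G=\mathbb E\hat G$ are feasible. So for any solution, both $D=T-T'$ and $G\circ C-G'\circ C'$ have operator norm $O(\varepsilon)$.

If $Y$ has bounded rank along each index, then expanding it in orthonormal bases of its fiber spaces gives
$$|\langle D,Y\rangle|\lesssim|D|_{\rm op}|Y|_2 .\tag{5}$$
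The same holds for matrices. Define
$$X_{ijkl}=C_{ij}C_{kl}C'_{ik}C'_{jl}-C_{ik}C_{jl}C'_{ij}C'_{kl}.$$
The array $g$ and its counterpart for $h'$ are symmetric in their four indices. Therefore
$$g_{ijkl}X_{ijkl}=D_{ijkl}C'_{ik}C'_{jl}-D_{ikjl}C'_{ij}C'_{kl}.$$
Multiply by $X_{ijkl}$ and average. On the left, $g\ge1$. On the right, $D$ is tested against two arrays of rank at most $r^3$ along each index and of norm at most $|X|_2$. By (5), $|X|_2\lesssim\varepsilon$.

Now regard $X$ as a matrix with rows $(i,j)$ and columns $(k,l)$. Its rank is at most $2r^2$, and its diagonal entries are $w_{ij}=C_{ij}^2-C_{ij}'^2$. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm. Hence
$$|w|_1\le\sqrt2\,r|X|_2\lesssim\varepsilon .$$

Put $\Delta=C-C'$. We have
$$G\circ C-G'\circ C'=\tfrac12(G+G')\circ\Delta+\tfrac12(G-G')\circ(C+C').\tag{6}$$
Test this against $\Delta$, which has rank at most $2r$. Since $G,G'\ge1$ entrywise,
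$$|\Delta|_2^2\le M\varepsilon|\Delta|_2+\tfrac12|\langle G-G',w\rangle|.$$
By (2), $G-G'$ is the sum of a matrix with entries at most $2\beta$ and one with operator norm $O(\Lambda\varepsilon)$. The matrix $w$ has rank at most $2r^2$, and $|w|_2\le2|\Delta|_2$. Thus $|\Delta|_2^2\lesssim\beta\varepsilon+\Lambda\varepsilon|\Delta|_2$, which gives the bound on $\Delta$.

Lemma 5.4 of Tu et al. (2016) states that
$$\min_O\|V-UO\|_{\rm F}^2\le\frac{\|VV^\top-UU^\top\|_{\rm F}^2}{2(\sqrt2-1)\lambda_{\min}(U^\top U)}.$$
Since $\lambda_{\min}(U^\top U)\ge\gamma n$, the bound on $V$ follows. ∎

### A.3 The Refinement

**Lemma A.3.** Rotate $U$ so that $|V-U|_2\le\xi$. With high probability, (3)–(4) are feasible for every $i$, and
$$\max_i\|\hat u_i-u_i\|^2\lesssim\beta\zeta+\Lambda^2\varepsilon_1^2 .$$

*Proof.* Apply Lemma A.1 with arguments chosen from the $\delta_i$, the indicators of sets $J\in\mathcal J$, and the columns of $V$ restricted to such sets. Uniformly in $i$, $J$ and $x$, the three statistics in (3)–(4) differ from their means by $O(\varepsilon_1)$, $O(\Lambda\varepsilon_1)$ and $O(\zeta)$ respectively.

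Fix $i$. Put $p_j=u_i^\top v_j$ and $\xi_j=\|v_j-u_j\|$, so that $\operatorname{av}_j\xi_j\le\xi$. Define
$$Q_J(x)=\operatorname{av}_{j,l\in J}\,g_{iijl}\,(v_j^\top v_l)\,x_jx_l .$$
The mean of the statistic in (4) is $\operatorname{av}_{j,l\in J}g_{iijl}(C_{ij}C_{il}\,v_j^\top v_l-C_{jl}x_jx_l)$. We have $|C_{ij}-p_j|\le\xi_j$, $|C_{jl}-v_j^\top v_l|\le\xi_j+\xi_l$ and $|x_j|\le1$. So this mean equals
$$Q_J(u_i)-Q_J(x)+O\big(\xi^2+\xi\operatorname{av}_{j\in J}(|p_j|+|x_j|)\big).\tag{7}$$
It follows that $x=u_i$, $g'_j=G_{ij}$ and $\tilde g_j=\mathbb E\hat G_{ij}$ satisfy (3)–(4).

Now take any solution with $\rho=\|x-u_i\|>0$. Put $d_j=p_j-x_j$ and $t_j=p_j+x_j$. Since $\operatorname{av}_jd_j^2\ge\gamma\rho^2$ and $|d_j|\le\rho$, at least $\gamma n/2$ nodes have $|d_j|\ge\rho\sqrt{\gamma/2}$. By the pigeonhole principle there is $J\in\mathcal J$ with at least $cn$ nodes on which $|d_j|\ge c\rho$ and neither $d_j$ nor $t_j$ changes sign. Put $a=\operatorname{av}_{j\in J}|t_j|$.

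Within a cell, $v_j^\top v_l\ge1/2$. By symmetry in $j$ and $l$,
$$|Q_J(u_i)-Q_J(x)|=\big|\operatorname{av}_{j,l\in J}g_{iijl}(v_j^\top v_l)d_jt_l\big|\ge c\rho a .$$
Together with (4) and (7), this gives
$$\rho a\lesssim\zeta+\xi^2+\xi(a+\rho).\tag{8}$$

The first constraint in (3) gives $|\operatorname{av}_{j\in J}(G_{ij}p_j-g'_jx_j)|\lesssim\xi+\varepsilon_1$. The second gives $|\operatorname{av}_{j\in J}(G_{ij}-g'_j)t_j|\le2\beta a+M\Lambda\varepsilon_1$. Decomposing as in (6), we obtain
$$\rho\lesssim\xi+\Lambda\varepsilon_1+\beta a.\tag{9}$$

Let $M_1$ be a large constant. If $\rho\le M_1(\xi+\Lambda\varepsilon_1)$, the claim holds because $\xi^2\lesssim\beta\zeta+\Lambda^2\varepsilon_1^2$. Otherwise (9) gives $\rho\lesssim\beta a\lesssim a$. The terms containing $\xi$ in (8) are then $O(\rho a/M_1)$ and can be absorbed on the left. Hence $\rho^2\lesssim\beta\rho a\lesssim\beta\zeta$. ∎

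### A.4 The Alignment

**Lemma A.4.** There are correctors with

(a) $b=Me^{-c/\nu}$ and $\Lambda=M$;

(b) $b=Me^{-cq}$ and $\Lambda=\{M(1+\nu q)\}^q$, for each integer $q\ge1$.

*Proof.* The law of $N$ is invariant under multiplication by $e^{\mathrm i\theta}$, and $\mathbb P(\|N\|\ge\rho)\le Me^{-c\rho^2/\nu}$. Let $F$ be holomorphic within distance $2\rho$ of $\mathcal A$. For $A\in\mathcal A$, the mean value property gives
$$\mathbb E\big[F(A+N)\,\big|\,\|N\|<\rho\big]=F(A).$$
Let $f$ be $\operatorname{Re}F$ times a smooth cutoff that equals one within distance $\rho$ of $\mathcal A$. Then
$$\|\mathbb Ef(A+N)-A^{-1/2}\|\le\|F(A)-A^{-1/2}\|+M\sup\|f\|\,e^{-c\rho^2/\nu}.$$

For (a), let $F$ be the principal inverse square root and $\rho=\gamma^2/16$.

For (b), let $F$ be the degree-$q$ Taylor polynomial of $z^{-1/2}$ at $\kappa^2$, applied to matrices. Its error on $\mathcal A$ is at most $Me^{-cq}$. Take $\rho=M_1(1+\nu q)$ and a cutoff supported in a ball of radius $O(\rho)$. Then $f$ and its first two derivatives are bounded by $(M\rho)^q$. Since $\rho^2/\nu\ge M_1\rho q$, the last term above is $O(e^{-q})$ for a large constant $M_1$. ∎

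**Lemma A.5.** With a $(b,\Lambda)$-corrector, and after rotating $U$, with high probability
$$\max_i\|\tilde u_i-u_i\|\lesssim b+\Lambda\varepsilon_1 .$$
On this event, Step 4 produces a $(\beta,\Lambda^2)$-proxy with $\beta=M\min\{1,b+\Lambda\varepsilon_1\}$.

*Proof.* *The mean.* Let $V\in\mathcal U$ with $D=|V-U|_2\le c_0$, and put $B_s=U^\top H_sV/n$. This matrix is within $\kappa D$ of $U^\top H_sU/n\succeq\gamma I$, so its singular values lie in $[\gamma/2,\kappa]$. Hence $A_s=L_s(V,V)=B_s^\top B_s$ belongs to $\mathcal A$.

The matrix $O_s=A_s^{-1/2}B_s^\top$ is orthogonal. It depends smoothly on $B_s$ and equals $I$ when $B_s$ is positive definite, so $\|O_s-I\|\lesssim D$. Since $L_s(V,\delta_i)=h_{si}B_s^\top u_i$,
$$\mathbb E\hat z_{si}(V)=h_{si}O_su_i+O(b).\tag{10}$$
The vector $O_su_i$ does not change when $U$ is rotated.

*The fluctuation.* For $|Y|_2\le1$,
$$\operatorname{av}_iy_i^\top\hat z_{si}(V)=\operatorname{tr}[f(A+N)(P+N')],$$
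where $A=L_s(V,V)$, $P=L_s(V,Y)$, and $N,N'$ are Gaussian with $L^p$ norms $O(\sqrt{\nu p})$. Up to a nonrandom term this equals
$$X=\operatorname{tr}[\{f(A+N)-f(A)\}P]+\operatorname{tr}[f(A+N)N'],\qquad \|X\|_{L^p}\lesssim\Lambda\sqrt{\nu p}.\tag{11}$$

Consider a second pair $(\tilde V,\tilde Y)$ at distance $d$, and mark its quantities by tildes. Then $A-\tilde A$ and $P-\tilde P$ are $O(d)$, while $N-\tilde N$ and $N'-\tilde N'$ have $L^p$ norms $O(d\sqrt{\nu p})$. The derivative bounds on $f$ give
$$|X-\tilde X|\lesssim\Lambda\big\{\|N-\tilde N\|+d\|\tilde N\|+\|N'-\tilde N'\|+(d+\|N-\tilde N\|)\|\tilde N'\|\big\}.$$
So the centered increment has size $\Lambda d$.

The set of pairs $(V,Y)$ has a $2^{-j}$-net with at most $e^{Mn(j+1)}$ points. Apply Lemma A.1 to the links between successive nets, with $t\asymp n(j+1)$, and sum over $j$. With high probability,
$$\sup_{V\in\mathcal U}|\hat F(V)-\mathbb E\hat F(V)|_2\lesssim\Lambda\varepsilon\sum_{j\ge0}2^{-j}(j+1)\lesssim\Lambda\varepsilon.\tag{12}$$

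*Step 2.* By Lemma A.2 we may assume $|V_0-U|_2\le c_0/2$. Put $\bar h_i=\operatorname{av}_sh_{si}$. The pair $(U,\bar h)$ is feasible, and by (10) and (12) its objective value is $O(b+\Lambda\varepsilon)$. At the minimizer, the residuals
$$R_i=\operatorname{av}_sh_{si}O_su_i-\lambda_iv_i$$
therefore satisfy $|R|_2\lesssim b+\Lambda\varepsilon$.

Rotate $U$ to minimize $D=|V-U|_2$, so that $D\le c_0$, and put $x_{si}=O_su_i$. Since $u_i$ and $v_i$ are unit vectors,
$$\begin{aligned}\operatorname{av}_iR_i^\top(u_i-v_i)={}&\operatorname{av}_{s,i}h_{si}\|x_{si}-v_i\|^2+\operatorname{av}_s\operatorname{tr}[(O_s^\top-I)S_s]\\&-\tfrac12\operatorname{av}_i(\bar h_i-\lambda_i)\|u_i-v_i\|^2,\end{aligned}$$
where $S_s=\operatorname{av}_ih_{si}x_{si}(x_{si}-v_i)^\top$. We bound the three terms on the right.

- The first is at least $D^2$, because the rotation of $U$ is optimal and $h_{si}\ge1$.
- We have $\|S_s\|\lesssim D$, and $S_s$ is symmetric because $\operatorname{av}_ih_{si}x_{si}v_i^\top=O_sB_s=A_s^{1/2}$. The symmetric part of $O_s^\top-I$ is $-\frac12(O_s-I)^\top(O_s-I)$. So the second term is $O(D^3)$.
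- We have $|\bar h_i-\lambda_i|\le\|\bar h_iu_i-\lambda_iv_i\|\le\|R_i\|+MD$. So the third term is at most $|R|_2D+MD^3$ in absolute value.

Thus $D^2\le2|R|_2D+MD^3$. For small $c_0$ this gives $D\le4|R|_2\lesssim b+\Lambda\varepsilon$.

*Steps 3 and 4.* Now $V$ is fixed and the copies are fresh. By (10), (11) and Lemma A.1,
$$\hat F_i(V)=\bar h_iu_i+O(b+\Lambda\varepsilon_1)\qquad\text{for all }i.$$
Since $\bar h_i\ge1$, normalizing proves the first claim.

By (10), $\mathbb E\hat h_{si}$ is bounded and equals $h_{si}+O(b+\Lambda\varepsilon_1)$. This gives the bias bound for $\hat G$. Finally, apply (11) with $y_i=a_i\tilde u_i$ and $|a|_2=1$. The variable $\operatorname{av}_ia_i\hat h_{si}$ has bounded mean and centered $L^p$ norm $O(\Lambda\sqrt{\nu p})$. A product of two independent such variables has size $\Lambda^2$ after centering. ∎

### A.5 Choice of Estimator

The entrywise error of a Gram matrix of unit vectors is at most twice the largest error of a row. By Lemmas A.3 and A.5, the three estimators have squared entrywise error at most $M\log n$ times
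$$\text{(E1)}\ \ \sqrt n\,\varepsilon,\qquad \text{(E2)}\ \ b^2+\Lambda^2\varepsilon^2,\qquad \text{(E3)}\ \ (b+\Lambda\varepsilon)\sqrt n\,\varepsilon+\Lambda^4\varepsilon^2 .$$
The loss never exceeds 4, so these bounds also hold when $\varepsilon$ is not small. For the same reason we may assume $\psi_1<1$. Then
$$\varepsilon^2=(1+\nu)\psi_1,\qquad \sqrt n\,\varepsilon=\sqrt{1+1/\nu}\;\frac{n\nu}{\sqrt m}.$$
We also use the inequality
$$\frac m{n\nu}\le e^{2\ell}(1+1/\nu),\tag{13}$$
which holds for all $n,m,\sigma$. Indeed, the left side is at most $e^\ell$ if $n\nu\ge\sqrt m$, and otherwise $e^{2\ell}=m$.

Choose a large constant $M_2$, then a small constant $c_2$, then a large constant $\Gamma_0$.

*Case 1: $\Gamma\le\Gamma_0$.* Here $\nu\ge1/\Gamma_0$, so (E1) and the trivial bound give $O(\psi_2)$.

*Case 2: $\Gamma>\Gamma_0$ and $1/\nu\ge M_2\ell$.* Here $\Gamma\le2/\nu$, so $\nu\le1$. Use (E2) with corrector (a). By (13), $b^2\lesssim\nu e^{-2\ell}\lesssim\psi_1$. The bound is $O(\psi_1)$.

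*Case 3: $\Gamma>\Gamma_0$ and $1/\nu<M_2\ell$.* Here $\Gamma\asymp\Gamma'$, where $\Gamma'=\ell/\log(e+\nu\ell)\le\ell$. Use corrector (b) with $q=\lfloor c_2\Gamma'\rfloor\ge1$. Then $b\lesssim e^{-c\Gamma}$ and $1+\nu\le\Lambda\le e^{\ell/20}$. Consequently
$$\Lambda^4\varepsilon^2\le\Lambda^5e^{-\ell}\psi_2\le e^{-3\ell/4}\psi_2,\qquad \Lambda\varepsilon\le e^{-3\ell/8}.$$
If $\psi_2=1$, use (E2). Otherwise use (E3), noting that $\sqrt n\,\varepsilon\le\sqrt{1+\Gamma}\,\psi_2$. In both cases the bound is $O(e^{-c\Gamma}\psi_2)$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $C^0=UU^\top$ be a rank-$r$ correlation matrix whose nonzero eigenvalues are at least $2\gamma n$. Suppose that the nodes split into nonempty sets $I$ and $J$ with no edges between them. An example is obtained by assigning the nodes evenly to $r$ orthonormal vectors. Taking the trace of the block on $I$ shows that $|I|\ge2\gamma n\ge2$.

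For $i\in I$ and $j\in J$, let $C^{i,\eta}$ be obtained by replacing $u_i$ with $(u_i+\eta u_j)/\sqrt{1+\eta^2}$. This lowers the eigenvalues of $U^\top U$ by at most $1\le\gamma n$, so Assumption 1 still holds. The $(i,j)$ entry becomes $\eta/\sqrt{1+\eta^2}$.

*The first term.* Set all degrees to one, fix $j$, and take $\eta^2=c\min\{1,\sigma^2\log n/(nm)\}$. The matrices $C^0$ and $C^{i,\eta}$, $i\in I$, are $c\eta$-separated in $\|\cdot\|_\infty$. Each alternative has Kullback–Leibler divergence $O(mn\eta^2/\sigma^2)\le\frac1{100}\log|I|$ from the model $C^0$. By Theorem 2.5 of Tsybakov (2009), under this divergence bound every rule for selecting among the hypotheses errs with probability at least $1/3$ under one of them. This gives the first term.

The second term follows from the next lemma.

**Lemma B.1.** For any $i\in I$ and $j\in J$ there are $0<\eta<\eta'\le\sqrt{\psi_2}$ with the following property. For every estimator, there are admissible degrees and $C\in\{C^{i,\eta},C^{i,\eta'}\}$ under which
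$$\mathbb P\{(\hat C_{ij}-C_{ij})^2\ge ce^{-M\Gamma}\psi_2\}\ge1/3 .$$

*Proof.* *Reduction to four coordinates.* For $x,y\in[1,\sqrt\kappa]$, give node $i$ the degree $x\sqrt{1+\eta^2}$, the nodes of $J$ the degree $y$, and all other nodes the degree one. These degrees are admissible for small $\eta$. Then
$$HC^{i,\eta}H=P_0+\sum_{a=1}^4z_aP_a,\qquad z=\big(x,\ y^2,\ \eta xy,\ (1+\eta^2)x^2\big),$$
where the $P_a$ do not depend on $(x,y,\eta)$. The matrices $P_1,\dots,P_4$ have entries in $[-1,1]$. They are supported, respectively, on the edges from $i$ to $I\setminus\{i\}$, on $J\times J$, on the edges from $i$ to $J$, and on the entry $(i,i)$.

A view is therefore equivalent to one draw from $N((w_az_a)_{a\le4},I_4)$, with
$$w_1,w_3\le\tau:=\sqrt n/\sigma,\qquad w_2\le\omega:=n/\sigma,\qquad w_4\le1/\sigma .$$
Note that $1/\sigma\le\tau\le\omega$ and $\omega/\sigma=\tau^2$.

*Two priors.* Let $q\ge1$ be an integer, and take $2q+1$ equally spaced points spanning $[1,\sqrt\kappa]$. Let $\pi$ be uniform on the resulting grid of pairs $(x,y)$, with moments $\mu_{ab}=\mathbb E_\pi x^ay^b$. Put $\eta'=(1+\theta)\eta$. There is a unique signed measure $\pi'$ on the grid whose moments for $0\le a,b\le2q$ are
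$$\mu'_{ab}=\begin{cases}\mu_{ab}\,\eta/\eta'&\text{if }a\ge1\text{ and }b\text{ is odd},\\ \mu_{20}\,(1+\eta^2)/(1+\eta'^2)&\text{if }(a,b)=(2,0),\\ \mu_{ab}&\text{otherwise}.\end{cases}$$

Each atom of $\pi'$ is the integral of a product of two Lagrange polynomials. The absolute coefficients of the $k$th Lagrange polynomial sum to at most $(Mq)^{2q}/\{k!(2q-k)!\}\le M^q$. Also $|\mu'_{ab}-\mu_{ab}|\le M^q\theta$. So the atoms of $\pi$ and $\pi'$ differ by at most $M^q\theta$. With $\theta=M_3^{-q}$ for a large constant $M_3$, the measure $\pi'$ is a probability measure. It has the same $y$-marginal as $\pi$, because $\mu'_{0b}=\mu_{0b}$ for $b\le2q$.

*Comparing moments.* For $\alpha\in\mathbb N^4$,
$$z^\alpha=\eta^{\alpha_3}(1+\eta^2)^{\alpha_4}\,x^{\alpha_1+\alpha_3+2\alpha_4}\,y^{2\alpha_2+\alpha_3}.$$
Let $\Delta_\alpha$ be the absolute difference between its means under $(\eta,\pi)$ and $(\eta',\pi')$. By construction, $\Delta_\alpha=0$ in three cases:

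1. $\alpha_1=\alpha_3=\alpha_4=0$;
2. $|\alpha|\le q$, $\alpha_4=0$ and $\alpha_1+\alpha_3\le1$;
3. $\alpha=(0,0,0,1)$.

We always have $\Delta_\alpha\le M^{|\alpha|}$. For $|\alpha|\le q$ we have $\Delta_\alpha\le M^{|\alpha|}\eta^2$. Indeed, if $\alpha_3\ge2$ both means are this small, and if $\alpha_3\le1$ they agree up to powers of $(1+\eta^2)/(1+\eta'^2)$.

The indices in cases 1–3 form a set that is closed under decreasing coordinates. By binomial expansion, all these statements remain true after subtracting the fixed vector $\mathbb E_\pi z$ from $z$ under both hypotheses. We now use $\Delta_\alpha$ for these centered moments.

*The divergence.* Let $P$ and $P'$ be the two Gaussian mixtures for one view, after this shift. By Jensen's inequality, the density of $P$ is at least $e^{-M\omega^2}$ times the standard normal density. Expanding in Hermite polynomials gives
$$\chi^2(P'\|P)\le e^{M\omega^2}\sum_\alpha\frac{w^{2\alpha}\Delta_\alpha^2}{\alpha!}.$$

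A nonzero term with $|\alpha|\le q$ has either $\alpha_1+\alpha_3+\alpha_4\ge2$, or $\alpha_4=1$ and $\alpha_2\ge1$. In both cases $w^\alpha\le\tau^2\omega^{|\alpha|-2}$. A nonzero term with $|\alpha|>q$ has $\alpha_1+\alpha_3+\alpha_4\ge1$, so $w^\alpha\le\tau\omega^{|\alpha|-1}$. Since $\sum_{|\alpha|=k}1/\alpha!=4^k/k!$, $\omega^2=1/\nu$ and $\tau^2=1/(n\nu)$, we obtain
$$m\chi^2(P'\|P)\le Me^{M/\nu}\Big\{\frac{m\eta^4}{n^2\nu^2}+\frac m{n\nu}\Big(\frac M{\nu q}\Big)^q\Big\}.\tag{14}$$

Take $\eta^2=c_4e^{-M_4/\nu}\psi_2$ and $q=\lceil M_4(1+\Gamma)\rceil$, with $c_4$ small and $M_4$ large. The first contribution to (14) is then at most $1/20$. For the second,
$$\frac{\nu q}M\ge\frac{M_4}M\Big(1+\frac{\nu\ell}{\log(e+\nu\ell)}\Big)\ge\sqrt{e+\nu\ell}.$$
Hence $q\log(\nu q/M)\ge\frac12M_4(1+1/\nu+\ell)$. By (13), the second contribution is also at most $1/20$.

Draw $(x,y)$ independently for the $m$ views. The two resulting laws of the data have $\chi^2$ divergence at most $e^{1/10}-1$, so their total variation distance is below $1/3$. Their values of $C_{ij}$ differ by at least $c\theta\eta$, and $\theta^2\eta^2\ge ce^{-M\Gamma}\psi_2$. Under one of the two priors, any estimator errs by at least half this difference with probability at least $1/3$. The same then holds for some fixed degrees in the support of that prior. ∎

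The larger of the two lower bounds is at least half their sum, which proves Theorem 2. ∎

## Appendix C: Remaining Proofs

*Proof of Corollary 1.* In (i), $e^{-c\Gamma}\psi_2\le m^{-1/2}\psi_2\le\psi_1$, and the loss is bounded by 4.

In (ii), $\nu\log m\to\infty$. The function $t\mapsto t/\log(e+\nu t)$ is increasing, so
$$\Gamma\le\frac1\nu+\frac{\log m}{\log(e+\nu\log m)}=o(\log m).$$

In (iii), $\ell=\frac12\log m$ for large $m$, so $\Gamma\sim\log m/(2\log\log m)$.

In (iv) with $a<2$, we have $e^{-c\Gamma}\log n\to0$, and only the first terms of Theorems 1 and 2 matter. With $a>2$, sufficiency follows from $\mathcal R\lesssim\psi_2\log n$. If $m=O(n^{2a-2})$ along a subsequence, then $\psi_2$ is bounded below, $\ell=O(\log n)$ and $\nu=n^{a-2}$. So $\Gamma$ is bounded, and Theorem 2 keeps $\mathcal R$ away from zero. ∎

*Proof of Corollary 2.* The block averages $(K/n)^2Z^\top W_sZ$ follow (1) on $K$ nodes. Their consensus is $\Omega$, their noise level is $\sigma K/n$, and their degrees are the group averages of the $h_{si}$. Because the groups have equal size, $C$ satisfies Assumption 1 exactly when $\Omega$ does. This gives the upper bound. When the degrees are constant within groups, the block averages are sufficient, which gives the lower bound. ∎

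*Proof of Theorem 3.* For (ii), apply Lemma B.1 with $I$ the connected component of $i$. Both alternatives lie within $\delta$ of $C^0$ for large $m$. The upper bound is Corollary 1(iii).

For (i), note that the average over views of any fixed monomial in the entries of $L_s$ has an unbiased estimator with variance $O(1/m)$. It suffices to split each view into as many copies as the degree of the monomial and multiply the corresponding entries.

Let $i=i_0,i_1,\dots,i_p=j$ be a path in the graph of $C^0$. For each of its edges $(a,b)$,
$$C_{ab}^2=\frac{\operatorname{av}_s(L_s)_{ab}^2}{\operatorname{av}_s(L_s)_{aa}(L_s)_{bb}}.$$
The denominator is at least one. In the given neighborhood, $C_{ab}$ has known sign and is bounded away from zero. So $C_{ab}$ can be estimated with error $O_{\mathbb P}(m^{-1/2})$, uniformly in the parameters. Finally,
$$C_{ij}=\frac{\operatorname{av}_s\,(L_s)_{ij}\prod_{t=1}^{p-1}(L_s)_{i_ti_t}}{\operatorname{av}_s\prod_{t=1}^p(L_s)_{i_{t-1}i_t}}\ \prod_{t=1}^pC_{i_{t-1}i_t},$$
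because the numerator and denominator contain the same product of degrees. This denominator is also bounded away from zero. Substituting the estimates gives error $O_{\mathbb P}(m^{-1/2})$. ∎

## References

Agterberg, J., Lubberts, Z. and Arroyo, J. (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A. and Matrán, C. (2016). A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.* 441.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. Henri Poincaré Probab. Stat.* 44.

Cai, T., Xia, D., Zhang, L. and Zhou, D. (2022). Consensus knowledge graph learning via multi-view sparse low-rank block model. arXiv:2209.13762.

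Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138.

Gower, J. C. (1975). Generalized Procrustes analysis. *Psychometrika* 40.

He, Y., Sun, J., Tian, Y., Ying, Z. and Feng, Y. (2023). Semiparametric modeling and analysis for longitudinal network data. arXiv:2308.12227.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, J. and Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.

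Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Park, T. and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Pumir, T., Singer, A. and Boumal, N. (2021). The generalized orthogonal Procrustes problem in the high noise regime. *Inf. Inference* 10.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* 29.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. ICML*.

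Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
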